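# Sharp parameter conditions for the primal–dual hybrid gradient method for strongly convex saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal–dual hybrid gradient (PDHG) method with constant step sizes $\tau,\sigma$ and extrapolation parameter $\alpha$, for convex–concave problems with a $\gamma$-strongly convex primal function. Zhang, Kong, Liu and Shen proved convergence for $\tau\sigma\|A\|^2\le 1+\gamma\tau$ with their best choice of $\alpha$. We show that, if $\gamma\tau\ge1/3$, an explicit $\alpha\le0$ gives convergence for $\tau\sigma\|A\|^2<3(1+\gamma\tau)$, and that no real $\alpha$ allows a larger constant. For $\gamma\tau<1/3$ the best constant lies between $8/3$ and $3$. For the original method, $\alpha=0$, the exact threshold is $\min\{3+3\gamma\tau,\,4+2\gamma\tau\}$ if $\gamma\tau\ge1/3$, and it is $2+\Theta((\gamma\tau)^{2/5})$ as $\gamma\tau\to0$. The proofs rest on a characterization of the threshold by periodic orbits, valid for every real $\alpha$ and every $\gamma\tau>0$. All thresholds refer to the worst case over problems of all finite dimensions.

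**Key words and phrases.** Primal–dual hybrid gradient method, saddle-point problem, parameter condition, Zames–Falb multiplier, periodic orbit.

## 1. Introduction

This paper concerns the saddle-point problem

$$\min_x\max_y\ g(x)+y^TAx-f^*(y)\tag{1.1}$$

in finite-dimensional Euclidean spaces. The functions $g$ and $f^*$ are proper, closed and convex, and $g$ is strongly convex with modulus $\gamma>0$. Constraint sets are included through indicator functions. The PDHG method [3, 20] reads

$$\begin{cases}x^{k+1}=\operatorname{prox}_{\tau g}(x^k-\tau A^Ty^k),\\ y^{k+1}=\operatorname{prox}_{\sigma f^*}\big(y^k+\sigma A(x^{k+1}+\alpha(x^{k+1}-x^k))\big),\end{cases}\tag{1.2}$$

with $\tau,\sigma>0$ and $\alpha\in\mathbb R$. Throughout, $\mu=\gamma\tau$. We ask how large $\tau\sigma\|A\|^2$ can be for given $\alpha$ and $\mu$.

For $\alpha=0$, (1.2) is the Arrow–Hurwicz-type method of Zhu and Chan [20]. He, You and Yuan [5] proved its convergence for $\tau\sigma\|A\|^2<\mu$.

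For $\alpha=1$, it is the method of Chambolle and Pock [3]. Their bound $1$ was raised to $4/3$ by Li and Yan [8]. Ma, Cai, Jiang and Han [9] obtained the sharp bound $(4+2\mu)/3$ under strong convexity.

For general $\alpha$, Zhang, Kong, Liu and Shen [19, Theorem 4.4] proved convergence under

$$\tau\sigma\|A\|^2\le\frac{\mu}{(1-\alpha)^2+\mu\alpha^2}.\tag{1.3}$$

This is the form their proof uses; a factor $\tau$ is missing from their printed condition (3.2). The right-hand side is at most $1+\mu$, with equality at $\alpha=1/(1+\mu)$.

Without strong convexity, Banert, Upadhyaya and Giselsson [1] found the sharp bound $4/(1+2\alpha)$ for $\alpha>1/2$, and Upadhyaya [14] gave a sufficient condition for $0<\alpha\le1/2$. Tapia-Riera, Castera and Papadakis [13] allow the second function to be weakly convex, assuming a semi-algebraic objective and bounded iterates. Specialized to (1.1), their bound is $(4+2\mu)/(1+2\alpha)$ if $\alpha\mu\ge1$, and $2\mu^2/(2+\mu-2\alpha\mu)$ if $0\le\alpha\mu\le1$. It never exceeds $2\mu$.

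Our main contribution is the optimal parameter condition for $\mu\ge1/3$, namely

$$\tau\sigma\|A\|^2<3(1+\mu)$$

with a suitable $\alpha\le 0$. This triples the best bound in (1.3). We also determine the threshold at $\alpha=0$ exactly for $\mu\ge1/3$, and find its sharp order $2+\Theta(\mu^{2/5})$ as $\mu\to0$. Both results use a characterization of the threshold that holds for all $\alpha\in\mathbb R$ and $\mu>0$.

The tools come from control theory. We use the multipliers of O'Shea, Zames and Falb, in the discrete-time form of [15, 16], and the homotopy argument of Megretski and Rantzer [10]. Lessard, Recht and Packard [7] applied such methods to optimization algorithms. Duality at roots of unity and its link to periodic orbits appear in [11, 17], and roots-of-unity cycles were used for the heavy-ball method in [4]. Closest to our characterization is the exactness theorem of Kharitenko and Scherer [6] for feedback loops with a stable linear part. The linear part of (1.2) can have the eigenvalue $1$, so their theorem does not apply directly, and we give complete proofs.

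Section 2 introduces the multipliers, and Section 3 states the new conditions. Section 4 proves convergence below the threshold, Section 5 evaluates the threshold, and Section 6 concludes. The counterexamples are constructed in the Appendix.

## 2. Preliminaries

Fix a saddle point $(x^*,y^*)$, so that $-A^Ty^*\in\partial g(x^*)$ and $Ax^*\in\partial f^*(y^*)$. Put $x_k=(x^k-x^*)/\sqrt\tau$, $y_k=(y^k-y^*)/\sqrt\sigma$, $B=\sqrt{\tau\sigma}A$, and

$$\begin{aligned}G(x)&=g(x^*+\sqrt\tau x)-g(x^*)+\sqrt\tau\langle A^Ty^*,x\rangle-\tfrac\mu2\|x\|^2,\\ H(y)&=f^*(y^*+\sqrt\sigma y)-f^*(y^*)-\sqrt\sigma\langle Ax^*,y\rangle .\end{aligned}$$

Both functions are closed, convex and nonnegative, and they vanish at $0$. The method (1.2) becomes

$$\begin{aligned}p_k&:=x_{k-1}-(1+\mu)x_k-B^Ty_{k-1}\in\partial G(x_k),\\ q_k&:=y_{k-1}-y_k+B((1+\alpha)x_k-\alpha x_{k-1})\in\partial H(y_k).\end{aligned}\tag{2.1}$$

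For a frequency $\omega\in\mathbb R/2\pi\mathbb Z$, write

$$z=e^{i\omega},\quad w=\bar z,\quad C=\cos\omega,\quad Q=1-w,\quad P=Q+\mu,\quad E=1+\alpha Q.$$

Then $|Q|^2=2(1-C)$ and $w\bar Q=-Q$. We also set $\rho=1/(1+\mu)$ and $\Omega_n=\{2\pi l/n:1\le l<n\}$. The Fourier transform of a sequence is $\hat x=\sum_kx_kw^k$.

A *multiplier* is a function of $\omega$ of the form

$$M=h_0+\sum_{j\in\mathbb Z\setminus\{0\}}h_j(1-w^j),\qquad h_j\ge0,\qquad \nu(M):=\sum_{j\in\mathbb Z}h_j<\infty .$$

It is *finite* if only finitely many $h_j$ are nonzero. Note that $\operatorname{Re}M\ge M(0)=h_0$ and $|M|\le2\nu(M)$. The following inequality is classical [15].

**Lemma 2.1.** *If $x,p\in\ell^2(\mathbb Z)$ and $p_k\in\partial G(x_k)$ for all $k$, then $\int\operatorname{Re}(M\hat x^*\hat p)\,d\omega\ge0$ for every multiplier $M$. The same holds for $H$.*

*Proof.* We have $0\le G(x_k)\le\langle p_k,x_k\rangle$, so $G(x_k)$ is summable. Hence
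$$\sum_k\langle p_k,x_k-x_{k+j}\rangle\ge\sum_k\big(G(x_k)-G(x_{k+j})\big)=0.$$
Parseval's identity gives the claim. ∎

For a pair of multipliers $M=(M_1,M_2)$ and $s\ge0$, define

$$a=\operatorname{Re}(M_1P),\quad b=\operatorname{Re}(M_2Q),\quad c=M_1w-\bar M_2\bar E,\quad \Psi_s(M)=\begin{pmatrix}a&\sqrt s\,c/2\\ \sqrt s\,\bar c/2&b\end{pmatrix}.$$

For $v=(\xi,\zeta)\in\mathbb C^2$ we have

$$v^*\Psi_s(M)v=-\operatorname{Re}(M_1\bar\xi p+M_2\bar\zeta q),\qquad p=-P\xi-\sqrt s\,w\zeta,\quad q=-Q\zeta+\sqrt s\,E\xi.\tag{2.2}$$

Moreover, for $s<s'$,

$$\Psi_s(M)=t\,\Psi_{s'}(M)+(1-t)\operatorname{diag}(a,b),\qquad t=\sqrt{s/s'}.\tag{2.3}$$

A nonzero pair is a *certificate at level $s$* if $\Psi_s(M)\succeq0$ for all $\omega$. By conjugation it is enough to check $0\le\omega\le\pi$.

A multiplier vanishes at $\omega$ exactly when $h_0=0$ and $w^j=1$ for all $j$ with $h_j>0$. Thus the common zeros of $M_1,M_2$ other than $0$ form a set $\Omega_n$ with $n\ge1$. We call $n$ the *period* of the pair.

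**Lemma 2.2.** *For $\omega\ne0$ let $T_s=P+swE/Q$.*

*(i) Every certificate at level $s$ satisfies $\operatorname{Re}(M_1T_s)\ge0$.*

*(ii) A nonzero pair with $M_1=M_2\bar E$, $b\ge0$ and $\operatorname{Re}(M_1T_s)\ge0$ is a certificate at level $s$.*

*Proof.* For (i), take $v=(1,\sqrt sE/Q)$ in (2.2).

In (ii) we have $c\bar Q=-2\bar Eb$ and $\operatorname{Re}(M_1T_s)=a-s|E|^2b/|Q|^2$. Therefore $a\ge0$ and $4ab-s|c|^2=4b\operatorname{Re}(M_1T_s)\ge0$. The frequency $0$ follows by continuity. ∎

## 3. New parameter conditions

**Assumption.** The functions $g$ and $f^*$ are proper, closed and convex, $g-\frac\gamma2\|\cdot\|^2$ is convex with $\gamma>0$, and (1.1) has a saddle point.

Define $s_1=\infty$ and

$$s_n=\sup\{s:\ \Psi_s(M)\succ0\text{ on }\Omega_n\text{ for some pair }M\},\qquad s^*(\alpha,\mu)=\inf_{n\ge2}s_n .$$

On $\Omega_n$ only the residues of the indices $j$ modulo $n$ matter. Testing $s<s_n$ is therefore a second-order cone feasibility problem with $O(n)$ variables.

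**Theorem 3.1 (threshold).** *Let $\alpha\in\mathbb R$ and $\mu=\gamma\tau>0$.*

*(i) If the Assumption holds and $\tau\sigma\|A\|^2<s^*(\alpha,\mu)$, then (1.2) converges to a saddle point from every initial point, and $\sum_k\|x^k-x^*\|^2<\infty$.*

*(ii) For every $s>s^*(\alpha,\mu)$, there is a problem satisfying the Assumption, with $\tau\sigma\|A\|^2=s$, on which (1.2) has a nonconstant periodic orbit.*

**Theorem 3.2 (optimal condition).** *For all $\alpha\in\mathbb R$ and $\mu>0$, we have $s^*(\alpha,\mu)\le3(1+\mu)$. If $\mu\ge1/3$, equality holds at*

$$\alpha^*=\begin{cases}0,&1/3\le\mu\le1,\\[2pt] \dfrac{4\rho-7+\sqrt{16\rho^2+16\rho+13}}{18},&\mu\ge1.\end{cases}$$

**Theorem 3.3 (prescribed extrapolation).**

*(i) If $\alpha\ge\max\big\{0,\frac{1-\mu}{4(1+\mu)}\big\}$, then $s^*(\alpha,\mu)=\dfrac{4+2\mu}{1+2\alpha}$.*

*(ii) If $\mu\ge1/3$, then $s^*(0,\mu)=\min\{3+3\mu,\ 4+2\mu\}$.*

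*(iii) There is an absolute constant $\Gamma$ such that, for $0<\mu\le1$,*
$$2+2\mu^{2/5}\le s^*(0,\mu)\le2+\Gamma\mu^{2/5}.$$

**Remarks.**

- For $\mu>1$ we have $-1/5<\alpha^*<0$. The largest steps are then obtained by averaging $x^{k+1}$ with $x^k$ rather than by extrapolating.
- For $\mu<1/3$, take $\alpha=\frac{1-\mu}{4(1+\mu)}$ in Theorem 3.3(i). This gives $s^*=\frac{4(2+\mu)}{3+\mu}(1+\mu)>\frac83(1+\mu)$.
- Condition (1.3) lies strictly below the threshold for every $\alpha$. Indeed, $(1,1)$ is a certificate when $2(1+\mu-C)\ge s(1+\alpha^2-2\alpha C)$ at $C=\pm1$. By Corollary 4.3 below,
$$s^*\ge\min\Big\{\frac{2\mu}{(1-\alpha)^2},\frac{4+2\mu}{(1+\alpha)^2}\Big\}.$$
Both terms exceed the bound in (1.3). For the second, use the Cauchy–Schwarz inequality $(1+\alpha)^2\le(\mu+4)\big((1-\alpha)^2/\mu+\alpha^2\big)$.

## 4. Theoretical analysis

We first obtain a certificate below the threshold. We then make it strict, and finally deduce convergence.

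**Lemma 4.1.** *If $0<s<s^*$, there is a certificate at level $s$.*

*Proof.* For each $n\ge2$ take a pair $M^{(n)}$ with $\Psi_s(M^{(n)})\succ0$ on $\Omega_n$. Reduce its indices modulo $n$ so that $|j|\le n/2$, and normalize it by $\nu(M^{(n)}_1)+\nu(M^{(n)}_2)=1$.

Write each multiplier as $\nu-\sum_{j\ne0}h_jw^j$, and pass to a subsequence along which all coefficients converge. The inequality $\sum_{j\neq0}h_j\le\nu$ passes to the limit. Hence the limit $M$ is a nonzero pair of multipliers.

Let $v$ be a $\mathbb C^2$-valued trigonometric polynomial. For large $n$, the mean of $v^*\Psi_s(M^{(n)})v$ over the circle equals its mean over $\Omega_n\cup\{0\}$, which is at least $-O(1/n)$. The mean over the circle involves only a fixed finite set of coefficients of $M^{(n)}$. Thus $\int v^*\Psi_s(M)v\,d\omega\ge0$ for every such $v$, and $\Psi_s(M)\succeq0$ by continuity. ∎

**Lemma 4.2.** *Let $M$ be a certificate at level $s'$ with period $n$, and let $0<s<\min\{s',s_n\}$. Then there are $\eta>0$ and a pair $L$ with $L_2(0)>0$ such that*

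$$\Psi_s(L)\succeq\eta\operatorname{diag}(1,|Q|^2)\quad\text{for all }\omega.\tag{4.1}$$

*Proof.* **Step 1: the degenerate frequencies.** Let $D=\{\omega\ne0:a(M)=b(M)=0\}$. Then $c(M)=0$ on $D$.

Suppose that $\omega_0\in(0,\pi]$ lies in $D\setminus\Omega_n$. Multipliers are real at $\pi$, so $\omega_0=\pi$ would be a common zero. Hence $\omega_0<\pi$, $E\neq0$ there, and both $M_1$ and $M_2$ are nonzero there. At $\omega_0$ the numbers $M_1P$ and $M_2Q$ are purely imaginary, and $M_1M_2wE=|M_2E|^2$. Therefore the function

$$F:=-\frac{wE}{PQ}=\frac{(1-\alpha\mu)|Q|^2+\big(\mu+\alpha(1+\mu)|Q|^2\big)Q}{|PQ|^2}$$

is real at $\omega_0$. This means $\mu+\alpha(1+\mu)|Q|^2=0$. It follows that $\alpha<0$, that $\omega_0$ is unique, that $F(\omega_0)=1/s_0$ for some $s_0>0$, and that $\operatorname{Im}F$ changes sign at $\omega_0$.

Since $\operatorname{Re}M_1\ge0$ and $\operatorname{Im}P>0$, we have $\operatorname{Im}(M_1P)>0$ at $\omega_0$. Lemma 2.2(i) gives

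$$a(M)(1-s'\operatorname{Re}F)+s'\operatorname{Im}(M_1P)\operatorname{Im}F\ge0 .$$

If $s'>s_0$, this fails at nearby points where $\operatorname{Im}F<0$. Hence $s<s'\le s_0$.

In summary, $D\subset\Omega_n\cup\{\pm\omega_0\}$, where $\pm\omega_0$ may be absent.

**Step 2: a pair for $\pm\omega_0$.** Let $R=|1-w^n|^2=(1-w^n)+(1-z^n)$. If $\omega_0$ is absent, put $K=(R,R)$. Otherwise put

$$K_1=Q\bar P=|Q|^2+\mu Q\quad(n=1),\qquad K_1=R+\kappa M_1\quad(n\ge2).$$

For $n\ge2$, choose $\kappa>0$ so that $K_1P=kQ$ at $\omega_0$ for some $k>0$. This is possible because, at $\omega_0$, $M_1P\in i(0,\infty)$ and $0<\arg P<\arg Q<\pi/2$. For $n=1$ the same relation holds with $k=|P(\omega_0)|^2$. Let $K_2$ be the positive multiple of $R$ that equals $ks_0/|P|^2$ at $\omega_0$.

At $\omega_0$ we have $\bar E=-w\bar P\bar Q/s_0$, and so

$$a(K)=k\operatorname{Re}Q,\qquad b(K)=\frac{ks_0\operatorname{Re}Q}{|P|^2},\qquad c(K)=\frac{2kw\operatorname{Re}Q}{P}.$$

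Thus $4ab=s_0|c|^2$ there, and $\Psi_s(K)\succ0$ at $\pm\omega_0$. In all cases $K$ vanishes on $\Omega_n\cup\{0\}$, and $a(K),b(K)>0$ elsewhere.

**Step 3: a pair for $D$ and $0$.** If $n=1$, put $N'=0$. Otherwise choose $N'$ with $\Psi_s(N')\succ0$ on $\Omega_n$. We may assume that $N'$ is finite. We may also assume $N'(0)=0$, since $1=\frac1n\sum_{j=1}^{n-1}(1-w^j)$ on $\Omega_n$. Put

$$N''=N'+\big(\varepsilon,\ \varepsilon+\kappa'(1-z^n)\big).$$

Choose $\kappa'$ so large that $N''_2=\varepsilon+im\omega+O(\omega^2)$ with $m\le0$. Choose $\varepsilon>0$ so small that $\Psi_s(N'')\succ0$ on $\Omega_n$. Near $0$ we have $a(N'')=\varepsilon\mu+O(\omega^2)$ and $b(N'')=(\varepsilon/2-m)\omega^2+O(\omega^4)$.

For large $\lambda$, the pair $N=N''+\lambda K$ therefore satisfies, with some $\eta'>0$,

$$N_1(0)=N_2(0)>0,\qquad a(N)>\eta',\qquad b(N)\ge\eta'|Q|^2,\qquad \Psi_s(N)\succ0\ \text{on }D .$$

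The multiplier $N_2$ is finite. The displayed properties survive uniformly small changes of $N_1$ that keep $N_1(0)$.

Dropping a tail, we make $N_1$ finite. Then $c(N)$ vanishes at $0$ and has a purely imaginary derivative there. We cancel this derivative by adding to $N_1$ a term $(\kappa''/J)(1-w^{\pm J})$ with $\kappa''\ge0$ and $J$ large. Now $c(N)=O(\omega^2)$, so
$$\Psi_s(N)\succeq\tfrac{\eta'}2\operatorname{diag}(1,|Q|^2)$$
on an interval $|\omega|<\omega_1$.

**Step 4.** By (2.3), $\Psi_s(M)\succeq0$. At a frequency outside $D\cup\{0\}$, its kernel lies in a coordinate axis. Hence, for every $\omega\neq0$, the form $\Psi_s(N)$ is positive on the nonzero vectors of this kernel. By compactness, $\Psi_s(M+\varepsilon'N)\succ0$ on $\omega_1\le|\omega|\le\pi$ for small $\varepsilon'>0$. The pair $L=M+\varepsilon'N$ satisfies (4.1). ∎

Since (4.1) gives positive definiteness on every $\Omega_n$, we obtain the following criterion.

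**Corollary 4.3.** *If there is a certificate at level $s'$ with period $1$, then $s^*\ge s'$.*

**Lemma 4.4.** *Suppose that (4.1) holds, $L_2(0)>0$ and $\|B\|^2\le s$. Then every solution of (2.1) satisfies*

$$\sum_{k\ge1}\big(\|x_k\|^2+\|y_{k+1}-y_k\|^2\big)<\infty.\tag{4.2}$$

*Proof.* Fix $\varepsilon>0$ and $t\in[0,1]$. For inputs $(d_k,e_k)_{k\ge1}$, consider the system

$$\begin{aligned}\tilde x_{k-1}-(1+\mu)\tilde x_k-tB^T\tilde y_{k-1}+d_k&\in\partial G(\tilde x_k),\\ \tilde y_{k-1}-(1+\varepsilon)\tilde y_k+tB((1+\alpha)\tilde x_k-\alpha\tilde x_{k-1})+e_k&\in\partial H(\tilde y_k),\end{aligned}\tag{4.3}$$

with all sequences zero for $k\le0$. Proximal steps define its solution $u=(\tilde x,\tilde y)$ uniquely and causally.

Suppose that the input and the solution lie in $\ell^2$. Apply Lemma 2.1 to both inclusions, with $L_1$ and $L_2$, and add the results. As in (2.2), the terms without input are the negative of

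$$a\|\hat{\tilde x}\|^2+(b+\varepsilon\operatorname{Re}L_2)\|\hat{\tilde y}\|^2+t\operatorname{Re}\big(c\,\hat{\tilde x}^*B^T\hat{\tilde y}\big).$$

By (4.1) and $\|tB\|^2\le s$, we get

$$\eta J+\varepsilon L_2(0)\|\tilde y\|_{\ell^2}^2\le\frac1{2\pi}\int\operatorname{Re}\big(L_1\hat{\tilde x}^*\hat d+L_2\hat{\tilde y}^*\hat e\big)\,d\omega,\tag{4.4}$$

where $J=\sum_{k\ge1}(\|\tilde x_k\|^2+\|\tilde y_k-\tilde y_{k-1}\|^2)$. In particular, $\|u\|_{\ell^2}\le\Gamma_\varepsilon\|(d,e)\|_{\ell^2}$ with $\Gamma_\varepsilon$ independent of $t$.

We claim that $\ell^2$ inputs always give $\ell^2$ solutions. For $t=0$ this follows from
$$(1+\mu)\|\tilde x_k\|\le\|\tilde x_{k-1}\|+\|d_k\|$$
and its analogue for $\tilde y$. Suppose that the claim holds at $t$. A solution $u$ at $t'$ solves the system at $t$ with the additional input $(t'-t)\mathcal Bu$, where $\mathcal B$ is a fixed bounded causal operator. Cutting the total input off after time $l$ does not change $u$ up to time $l$. Hence

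$$\|u\|_{\ell^2[1,l]}\le\Gamma_\varepsilon\big(\|(d,e)\|_{\ell^2}+|t'-t|\,\|\mathcal B\|\,\|u\|_{\ell^2[1,l]}\big).$$

So the claim holds at $t'$ whenever $\Gamma_\varepsilon|t'-t|\,\|\mathcal B\|\le1/2$. Finitely many such steps reach $t=1$.

Now take $t=1$, $d_1=x_0-B^Ty_0$, $e_1=y_0-\alpha Bx_0$, and zero input afterwards. In the rest of the proof, $\lesssim$ hides constants independent of $\varepsilon$. Put

$$\mathcal E_k=\tfrac12\|\tilde x_k\|^2+\tfrac12\|\tilde y_k\|^2-\alpha\langle B\tilde x_k,\tilde y_k\rangle .$$

The inner products of the left-hand sides of (4.3) with $\tilde x_k$ and $\tilde y_k$ are nonnegative. Adding them gives, for $k\ge2$,

$$\mathcal E_k\le\mathcal E_{k-1}+\langle B(\tilde x_k-\alpha\tilde x_{k-1}),\tilde y_k-\tilde y_{k-1}\rangle.\tag{4.5}$$

Since $\mathcal E_1\lesssim J$, we obtain $\mathcal E_k\lesssim J$ for all $k$, and thus $\sup_k\|u_k\|\lesssim\sqrt J$.

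The input is supported at $k=1$ and the multipliers have summable coefficients. Therefore (4.4) yields
$$J\lesssim\|(x_0,y_0)\|\sup_k\|u_k\|,$$
and so $J\lesssim\|(x_0,y_0)\|^2$. As $\varepsilon\to0$, continuity of the proximal maps gives $u_k\to(x_k,y_k)$ for each $k\ge1$. Fatou's lemma proves (4.2). ∎

*Proof of Theorem 3.1.* (i) Choose $\|B\|^2<s<s'<s^*$. Lemmas 4.1, 4.2 and 4.4 give (4.2), so $x_k\to0$.

Inequality (4.5) also holds for the sequence $(x_k,y_k)$, and its last term is absolutely summable by (4.2). Hence $y_k$ is bounded and $\mathcal E_k$ converges. It follows that $\|y^k-y^*\|$ converges, and this is true for every saddle point $(x^*,y^*)$.

Since $u^{k+1}-u^k\to0$ for $u^k=(x^k,y^k)$, and subdifferentials have closed graphs, every cluster point of $u^k$ is a saddle point. Taking such a cluster point as $(x^*,y^*)$ proves convergence.

(ii) We have $s>s_n$ for some $n$, so Lemma A.1 in the Appendix applies. ∎

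## 5. Evaluation of the threshold

### 5.1. Upper bounds

**Lemma 5.1.** *We have $s^*\le3(1+\mu)$ for all $\alpha$, and $s^*\le(4+2\mu)/(1+2\alpha)$ for $\alpha\ge0$.*

*Proof.* At $\omega=\pi$ the multipliers are nonnegative reals, and
$$a=(2+\mu)M_1,\qquad b=2M_2,\qquad c=-M_1-(1+2\alpha)M_2.$$
For $\alpha\ge0$ we have $|c|^2\ge4(1+2\alpha)M_1M_2$. Hence $s_2\le(4+2\mu)/(1+2\alpha)$.

At $\omega=2\pi/3$ we have $1-w^j\in\{0,Q,\bar Q\}$, so $\operatorname{Re}(-wM)\ge0$ for every multiplier. Suppose that $t_1\ge\rho$ and $t_2\ge1$ satisfy

$$t_1t_2=1+\alpha\rho s,\qquad1+t_1+t_2=(1+\alpha)\rho s.\tag{5.1}$$

Because $1+w+w^2=0$, this says that $(1-t_1w)(1-t_2w)=-\rho swE$. For $v=(1-t_2w,\sqrt sE)$, formula (2.2) has
$$p=-(t_1/\rho-1)w\xi,\qquad q=-(t_2-1)w\zeta.$$
Thus $v^*\Psi_s(M)v\le0$ for every pair, and $s_3\le s$.

We distinguish three cases.

- If $\alpha\ge0$, choose $t\in[1,1+\sqrt3)$ with $\alpha=(t^2-1)/(2+2t-t^2)$. Then (5.1) holds with $t_1=t_2=t$ and $\rho s=3-(t-1)^2\le3$.
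- If $-(1-\rho)/3\le\alpha\le0$, then (5.1) holds with $t_1=1+3\alpha$, $t_2=1$ and $\rho s=3$.
- If $\alpha<-(1-\rho)/3$, take the scalar problem with $G=H=0$ and $B^2=s=\mu/|\alpha|<3(1+\mu)$. The origin is its only saddle point, and the iteration matrix has determinant $\rho(1-\alpha s)=1$. Some orbit therefore fails to converge to the origin, and $s^*\le s$ by Theorem 3.1(i). ∎

### 5.2. Explicit certificates

In every pair below, $M_1=M_2\bar E$ and $M_2$ contains the term $1-w$ with positive weight. The period is therefore $1$. By Lemma 2.2(ii) and Corollary 4.3, it suffices to check that $M_1,M_2$ are multipliers, that $b\ge0$, and that $\operatorname{Re}(M_1T_s)\ge0$ on $(0,\pi]$. We use

$$\rho T_s=1-rw+\rho s\,\frac wQ,\qquad r=\rho(1-\alpha s).\tag{5.2}$$

*Proof of Theorem 3.3(i).* Let $s=(4+2\mu)/(1+2\alpha)$. Then $r=(\rho-2\alpha)/(1+2\alpha)$ and $\rho s=2(1+r)$. Hence $\rho T_s=(1+w)(1+rw)/Q$, and

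$$\rho\operatorname{Re}(M_1T_s)=\cot(\omega/2)\operatorname{Im}\big(M_1(1+rw)\big).$$

*Case $r\le0$.* Take $M_2=3-w$ and $M_1=3+4\alpha-(1+\alpha)w-3\alpha z$. Both are multipliers, and

$$b=2(1-C)^2\ge0,\qquad \operatorname{Im}\big(M_1(1+rw)\big)=\sin\omega\,\big[1-\rho-2r(1+\alpha)(1-C)\big]\ge0.$$

*Case $r>0$.* Here $\alpha<1/2$, and the hypothesis gives $\rho-2\alpha\le1/2$. Therefore

$$r\le\frac1{2+4\alpha}\le\frac1{(1+\alpha)(2+\alpha)}.\tag{5.3}$$

Take
$$M_1=|Q|^2(1+rz)=(1-w)+(1-2r)(1-z)+r(1-z^2),$$
so that $\operatorname{Re}(M_1T_s)=0$, and let $M_2=M_1/\bar E$. With $\vartheta=\alpha/(1+\alpha)$, we have

$$(1+\alpha)M_2=(1-w)+\big[(1-\vartheta)^2-(2-\vartheta)r\big](1-z)+(r+\vartheta)(1-\vartheta)^2\sum_{j\ge2}\vartheta^{j-2}(1-z^j).$$

The bracket is nonnegative by (5.3), so $M_2$ is a multiplier. Finally,

$$b=\frac{|Q|^2}{|E|^2}\operatorname{Re}\big((1+rz)EQ\big)=\frac{|Q|^2}{|E|^2}(1-C)\big[1-\rho+2\alpha(1-C)\big]\ge0 .$$

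In both cases $s^*\ge s$. Lemma 5.1 gives equality. ∎

*Proof of Theorems 3.2 and 3.3(ii).* The upper bound is Lemma 5.1. Let $s=3(1+\mu)$, so that $r=\rho-3\alpha$. For $u\ge0$ and $X=1+2C$, define

$$K=(2-2r)(2+z)+(2r-1)Xz+uX^2,\qquad M_1=|Q|^2K.$$

Expanding gives

$$M_1=(3-2r)(1-w)+(3-4r)(1-z^2)+(2r-1+u)(1-z^3)+u(1-w^3),$$

which is a multiplier if $1/2\le r\le3/4$.

We have $\operatorname{Re}(w/Q)=-1/2$ and $\operatorname{Re}(1/Q)=1/2$. Thus (5.2) gives

$$2\rho\operatorname{Re}T_s=-(1+2rC),\qquad 2\rho\operatorname{Re}(zT_s)=X+2-2r,\qquad 2\rho\operatorname{Re}((2+z)T_s)=-(2r-1)X.$$

Consequently,

$$2\rho\operatorname{Re}(M_1T_s)=|Q|^2X^2\big[2r-1-u(1+2rC)\big].\tag{5.4}$$

*Case $1/3\le\mu\le1$, $\alpha=0$.* Here $r=\rho\in[1/2,3/4]$. Take $u=(2r-1)/3$ and $M_2=M_1$. Then (5.4) is nonnegative, and

$$b=|Q|^2(1-C)\big[2-2r+(2r-1)(X^2/3-X)\big].$$

Since $X^2/3-X\ge-3/4$, the bracket is at least $\frac12-\frac38>0$.

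*Case $\mu\ge1$, $\alpha=\alpha^*$.* The number $\alpha^*$ is the larger root of

$$9\alpha^2+(7-4\rho)\alpha+1-2\rho=0.\tag{5.5}$$

The left-hand side is negative at $-1/5$ and nonnegative at $0$, so $-1/5<\alpha^*\le0$. Put $k=(1+3\alpha)/(1+2\alpha)\in(0,1]$. Equation (5.5) says that $2r-1=-\alpha k$, and hence $1/2\le r\le3/5$.

Take $u=0$. Then (5.4) is nonnegative, and

$$K=3-2r+z+(2r-1)z^2=(3-k+kz)\bar E .$$

Thus $M_1=M_2\bar E$ with the multiplier

$$M_2=|Q|^2(3-k+kz)=(3-k)(1-w)+3(1-k)(1-z)+k(1-z^2).$$

Moreover, $b=|Q|^2(1-C)(3-2k)\ge0$.

This proves Theorem 3.2. Theorem 3.3(ii) follows from the first case when $\mu\le1$, and from Theorem 3.3(i) when $\mu\ge1$. ∎

### 5.3. The method without extrapolation for small $\mu$

Let $\alpha=0$. For a multiplier $M$, write $U=\operatorname{Re}(MQ)=2\sin(\omega/2)\,V$ on $[0,\pi]$. We shall use the identities

$$\operatorname{Re}(w^jQ)=2\sin\tfrac\omega2\,\sin\big((j+\tfrac12)\omega\big),\qquad \operatorname{Re}(MT_s)=\mu\operatorname{Re}M-U\,\frac{s-|Q|^2}{|Q|^2}.\tag{5.6}$$

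For small $\mu$ and $s>2$, they force $U$ to be small up to a frequency slightly beyond $\pi/2$. The next lemma limits how small it can be.

**Lemma 5.2.** *There is an absolute constant $\Gamma_0$ such that, if $\nu(M)=1$ and $0<\delta\le1/8$, then*

$$\delta^{3/2}\le\Gamma_0\max_{0\le\omega\le\pi/2+\delta}|U(\omega)|.$$

*Proof.* In this proof $\lesssim$ hides absolute constants. By (5.6),
$$V=\sum_{j\ge0}v_j\sin\big((j+\tfrac12)\omega\big),\qquad v_0=1+h_{-1},\qquad v_j=h_{-j-1}-h_j\quad(j\ge1).$$
Thus $v_0\ge1\ge\sum_{j\ge1}|v_j|$. With the signs $\epsilon_j=\sqrt2\sin((j+\frac12)\frac\pi2)\in\{\pm1\}$, we get

$$U(\pi/2)=v_0+\sum_{j\ge1}\epsilon_jv_j\ge2\sum_{j\ge1}(\epsilon_jv_j)_+.\tag{5.7}$$

We now build a test function. For $|t|<1$, let

$$\Lambda(t)=\frac{1+t}{(1-t)^{1/2}}-\frac{2t(1+t)}{(1-t)^{5/2}}=\frac{(1+t)(1-4t+t^2)}{(1-t)^{5/2}}=\sum_{k\ge0}\Lambda_kt^k .$$

Then $\Lambda_0=1$. For $k\ge1$, the $k$-th coefficient of the first fraction is at most $3/2$, and that of the second is at least $2$. Hence $\Lambda_k<0$ for $k\ge1$, and clearly $|\Lambda_k|\lesssim k^{3/2}$.

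Since $\epsilon_{2k-1}=(-1)^{k+1}$, the distribution

$$W=\sin\tfrac\omega2+\sum_{k\ge1}\epsilon_{2k-1}\Lambda_k\sin\big((2k-\tfrac12)\omega\big)$$

is the limit of $\operatorname{Im}\big(-e^{-i\omega/2}\Lambda(-\varrho z^2)\big)$ as $\varrho\uparrow1$. The principal argument of $1+z^2$ is $\omega$ for $|\omega|<\pi/2$, and $\omega-\pi$ for $\pi/2<\omega<3\pi/2$. Therefore

$$W=\frac{2\sin\omega\,(4+2\cos2\omega)}{(2C)^{5/2}}\quad\text{on }\big(-\tfrac\pi2,\tfrac\pi2\big),\qquad W=0\quad\text{on }\big(\tfrac\pi2,\tfrac{3\pi}2\big).$$

Fix an even smooth probability density $\varphi$, supported in $[-1,1]$, whose Fourier transform $\hat\varphi$ is nonnegative. Let $W_\delta$ be the convolution of $W$ with $\delta^{-1}\varphi(\cdot/\delta)$. It has three properties:

- It vanishes on $[\pi/2+\delta,\pi]$.
- $|W_\delta|\lesssim\delta^{-5/2}$ everywhere, by its Fourier series and the rapid decay of $\hat\varphi$.
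- $|W_\delta|\lesssim\omega(\pi/2-\omega)^{-5/2}$ on $[0,\pi/2-2\delta]$, by the explicit formula and oddness.

It follows that

$$\Big|\int_0^\pi VW_\delta\,d\omega\Big|\lesssim\delta^{-3/2}\max_{[0,\pi/2+\delta]}|U|.\tag{5.8}$$

On the other hand, orthogonality gives

$$\frac2\pi\int_0^\pi VW_\delta\,d\omega=v_0\hat\varphi(\delta/2)+\sum_{k\ge1}\epsilon_{2k-1}v_{2k-1}\,\Lambda_k\,\hat\varphi\big((2k-\tfrac12)\delta\big).$$

The first term is at least $1/2$. Each factor $\Lambda_k\hat\varphi((2k-\frac12)\delta)$ is nonpositive and has modulus $\lesssim\delta^{-3/2}$. By (5.7), the series is bounded below by a constant times $-\delta^{-3/2}U(\pi/2)$. Comparison with (5.8) proves the lemma. ∎

*Proof of Theorem 3.3(iii).* **Upper bound.** Let $2<s<s^*$. Then $s<6$ by Lemma 5.1, so $\delta=(s-2)/32\le1/8$.

Take a certificate at level $s$ from Lemma 4.1. Its first component is nonzero, since $M_1=0$ would force $c=0$ and $M_2=0$. Normalize it by $\nu(M_1)=1$, and let $U=\operatorname{Re}(M_1Q)$.

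From $a=U+\mu\operatorname{Re}M_1\ge0$ we get $U\ge-2\mu$. For $0<\omega\le\pi/2+\delta$ we have $s-|Q|^2\ge30\delta$. Lemma 2.2(i) and (5.6) then give $U\le8\mu/(30\delta)$. Hence $|U|\le\mu/\delta$ on this interval.

Lemma 5.2 now yields $\delta^{5/2}\le\Gamma_0\mu$. Letting $s\uparrow s^*$ proves the upper bound with $\Gamma=32\,\Gamma_0^{2/5}$.

**Lower bound.** Let $\beta_k=\binom{3/2}{k}$. For $k\ge2$ the sign of $\beta_k$ is $(-1)^k$, and $\sum_{k\ge2}|\beta_k|=1/2$. Take $M_1=M_2=M$, where

$$M=(1-w)+\sum_{k\ge3\text{ odd}}|\beta_k|(1-w^{2k-2})+\sum_{k\ge2\text{ even}}|\beta_k|(1-w^{1-2k}).$$

By (5.6), on $[0,\pi]$,

$$V=\sum_{k\ge0}\beta_k\sin\big((2k-\tfrac32)\omega\big)=\operatorname{Im}\big(e^{-3i\omega/2}(1+z^2)^{3/2}\big)=(-2C)_+^{3/2}.$$

In particular, $b=U\ge0$.

Let $s=2+\delta$ with $\delta=2\mu^{2/5}$, and put $t=-2C$, so that $|Q|^2=2+t$. If $t\notin(0,\delta)$, then $\operatorname{Re}(MT_s)\ge0$ directly from (5.6). If $0<t<\delta$, then $\operatorname{Re}M\ge1-C\ge1$, and

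$$\operatorname{Re}(MT_s)\ge\mu-\frac{t^{3/2}(\delta-t)}{\sqrt2}\ge\mu-\frac{\delta^{5/2}}{4\sqrt2}=0 .$$

Lemma 2.2(ii) and Corollary 4.3 give $s^*\ge2+2\mu^{2/5}$. ∎

## 6. Conclusions

For a $\gamma$-strongly convex primal function and $\gamma\tau\ge1/3$, the best condition over all constant extrapolation parameters is $\tau\sigma\|A\|^2<3(1+\gamma\tau)$. Without extrapolation, the threshold is explicit in the same range, and it equals $2+\Theta((\gamma\tau)^{2/5})$ as $\gamma\tau\to0$.

For all other parameters, Theorem 3.1 characterizes the threshold, but we have no general closed form. For $\gamma\tau<1/3$ we have only located the optimal constant between $8/3$ and $3$. The results concern the guarantee of convergence, and we make no claim that the largest admissible steps are the fastest.

## Appendix

Here we construct the periodic orbits.

**Lemma A.1.** *Let $n\ge2$ and $s>0$, and suppose that no pair satisfies $\Psi_s(M)\succ0$ on $\Omega_n$. Then there are polytopes $\mathcal X,\mathcal Y\subset\mathbb R^{4(n-1)}$ containing $0$ such that (1.2) has a nonconstant $n$-periodic orbit on the problem*

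$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac\gamma2\|x\|^2+\sqrt{\frac s{\tau\sigma}}\;y^Tx.\tag{A.1}$$

*Proof.* The tuples $(\Psi_s(M)(\omega))_{\omega\in\Omega_n}$ form a convex cone. By hypothesis it is disjoint from the open cone of tuples of positive definite matrices. Separation gives Hermitian matrices $Z_\omega\succeq0$, not all zero, such that
$$\sum_{\omega\in\Omega_n}\operatorname{tr}\big(\Psi_s(M)(\omega)Z_\omega\big)\le0\quad\text{for every pair }M.$$

Write $Z_\omega=\sum_{l=1}^2v_{\omega l}v_{\omega l}^*$ with $v_{\omega l}=(\xi_{\omega l},\zeta_{\omega l})$. In $\mathbb C^{2(n-1)}\cong\mathbb R^{4(n-1)}$, put

$$x_k=(\xi_{\omega l}e^{ik\omega})_{\omega,l},\qquad y_k=(\zeta_{\omega l}e^{ik\omega})_{\omega,l}.$$

Define $p_k,q_k$ by the expressions in (2.1), with $B=\sqrt s\,I$. Apply the separation inequality and (2.2) to the pairs $(1-w^j,0)$ and $(0,1-w^j)$. This gives

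$$\langle p_k,x_k-x_{k+j}\rangle\ge0,\qquad\langle q_k,y_k-y_{k+j}\rangle\ge0\qquad\text{for all }j,k.$$

Thus $p_k$ is normal to $\operatorname{conv}\{x_j\}$ at $x_k$, and $q_k$ is normal to $\operatorname{conv}\{y_j\}$ at $y_k$. So (2.1) holds when $G$ and $H$ are the indicator functions of these polytopes.

The sequence $(x_k,y_k)$ is nonzero and $n$-periodic, with mean zero. It is therefore nonconstant, and both polytopes contain $0$. Take $\mathcal X=\sqrt\tau\operatorname{conv}\{x_j\}$ and $\mathcal Y=\sqrt\sigma\operatorname{conv}\{y_j\}$. The origin is a saddle point of (A.1), and the proof is complete. ∎

For $\mu\ge1/3$ and $\alpha=\alpha^*$, we have $\rho-3\alpha^*\le3/4$, so the second case in the proof of Lemma 5.1 applies. Lemma A.1 then gives an orbit of period three at $\tau\sigma\|A\|^2=3(1+\mu)$. Hence the optimal condition must be a strict inequality.

For $\alpha=0$ this orbit can be drawn in the plane $\mathbb C$. Let $\omega=2\pi/3$, $s=3(1+\mu)$, $x_k=z^k$ and $y_k=\sqrt s\,z^k/Q$. Then $q_k=0$, and $p_k=-\mu x_{k-1}$ is normal at $x_k$ to the triangle with vertices $1,z,z^2$. The primal iterates run around this triangle forever.
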